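\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\I}{\mathrm I}
\newcommand{\J}{\mathrm J}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
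\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\ecc}{\varepsilon^{\mathrm{cc}}_K}
\newcommand{\edet}{\varepsilon^{\mathrm{det}}_K}
\newcommand{\eran}{\varepsilon^{\mathrm{ran}}_K}

\begin{document}
\title{\sffamily Optimality of circumcentered isometry methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask whether any algorithm can outperform circumcentering in finding the nearest common fixed point of two or more isometries. The isometries are evaluated according to an arbitrary schedule fixed in advance, and some of them may be evaluated together with their inverses. We prove that the circumcenter method which retains all earlier information is minimax optimal for every schedule and every number of steps, up to a factor $15$ in the regularity constant. The proof converts each run of this method into a comparably regular problem on which no method does better.

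When all isometries are evaluated in every step, and the angle $\beta$ measuring mean-square regularity is at most $\pi/3$, the method is exactly optimal. The optimal rate is $\frac{1-\sin(\beta/2)}{1+\sin(\beta/2)}$ if all inverses are available, and $\cos\frac{\pi\beta}{\pi+\beta}$ if none is. The first rate is also attained by a circumcenter method in the original, memoryless sense: from a suitable starting point, a circumcentered reflection method for three subspaces of a product space coincides with conjugate gradients.
\end{abstract}

\section{Introduction}

In all that follows, $\HH$ is a real Hilbert space with inner product $\innp{\cdot,\cdot}$ and norm $\norm{\cdot}$, $m\ge2$, $\I:=\{1,\dots,m\}$, and
\[
\boxed{\;T_1,\dots,T_m\colon\HH\to\HH\text{ are isometries with } Z:=\textstyle\bigcap_{i\in\I}\Fix T_i\neq\varnothing.\;}
\]
Given $x_0\in\HH$, we seek $\overline x:=\Pro_Zx_0$. If the $T_i$ are the reflectors of closed affine subspaces, this is the best approximation problem for their intersection.

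Let $\mathcal S$ be a finite set of isometries with a common fixed point. The circumcenter $CC_{\mathcal S}x$ is the point of the affine hull of $\mathcal S(x):=\{Tx\mid T\in\mathcal S\}$ that is equidistant from all points of $\mathcal S(x)$. Behling, Bello Cruz and Santos \cite{BCS} introduced the iteration of such a mapping to accelerate the Douglas--Rachford method. Bauschke, Ouyang and Wang \cite{BOW,BOW2} extended it from reflectors to isometries, gave conditions for weak and linear convergence, and compared several choices of $\mathcal S$ numerically. For two subspaces, Bello-Cruz \cite{BC} recently found the sharp rate of the original method started in one of them. In terms of the Friedrichs angle $\theta$ it is $1-O(\theta^2)$ in the worst case, whereas Chebyshev iteration achieves $1-\Theta(\theta)$. This raises a basic question: \emph{can circumcentering be as fast as every other use of the same evaluations?}

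To make the question precise, we fix
\[
\boxed{\;\text{a set }\J\subseteq\I\text{ such that }T_i\text{ is surjective for }i\in\J,\quad\text{and a \emph{schedule} }(I_k)_{k\in\mathbb N}\text{ of subsets of }\I.\;}
\]
The operators that may be evaluated in step $k$ are
\[
\mathcal T_k:=\{T_i\mid i\in I_k\}\cup\{T_i^{-1}\mid i\in I_k\cap\J\}.
\]
A reflector is its own inverse, so its index can be put in $\J$ at no cost. The schedule may be parallel, cyclic or completely irregular. Every evaluation $Tx$ shows that $Z$ lies in the bisector of $x$ and $Tx$. The \emph{cumulative circumcenter method} evaluates the operators in $\mathcal T_k$ at the current point and then projects $x_0$ onto the intersection of all bisectors found so far. It has no parameters.

Our main results are as follows.
\begin{itemize}
\item Theorem~\ref{t:hard} turns every run of the cumulative method into a problem, with the same or better regularity up to absolute constants, on which no method with the same schedule does better.
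\item Theorem~\ref{t:opt} deduces that the cumulative method is minimax optimal for \emph{every} schedule and every number of steps, up to a factor $15$ in the regularity constant. Against deterministic methods, this covers linear regularity in any power mean, finitely many exceptional directions, and source conditions. For mean-square linear regularity and source conditions, it covers randomized methods too.
\item Theorem~\ref{t:exact} removes the factor for the parallel schedule, under mean-square regularity with angle at most $\pi/3$. It determines the optimal rates for $\J=\I$ and for $\J=\varnothing$.
\item Theorem~\ref{t:cg} shows that conjugate gradients is the iteration of one fixed mapping $CC_{\mathcal S}$, from a suitable starting point in a product space. Hence the class of methods in \cite{BOW} contains one that is exactly optimal in the setting of Theorem~\ref{t:exact} with $\J=\I$ (Corollary~\ref{c:cg}).
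\end{itemize}

For reflectors used one at a time, the cumulative method is Pang's supporting hyperplane algorithm \cite{Pang} with all hyperplanes retained. Pang proved strong convergence results for it. The optimality of Krylov methods for a single operator is classical \cite{TW,Nem}. For two subspaces, Han, Guan, Lv, Bai and Yuan \cite{Han} computed exact minimax residuals of deterministic methods. These results reduce the problem to polynomials in one variable, and an irregular schedule of noncommuting operators admits no such reduction. Woodworth and Srebro \cite{WS} proved tight bounds for finite sums when the method chooses the order. From them we borrow the idea of distributing the links of a chain among several operators. Drori and Taylor \cite{DT} showed that a greedy method with full memory attains optimal bounds for some classes of convex functions. To our knowledge, optimality for every schedule has not been shown before, nor has a hard problem been constructed from the run of the method itself.

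Section~\ref{s:aux} collects known facts and describes the competing methods. Section~\ref{s:cum} introduces the cumulative method, and Section~\ref{s:opt} proves its optimality. Exact rates are derived in Section~\ref{s:exact}. The memoryless method is the subject of Section~\ref{s:cg}.

As for notation, $\Pro_C$ is the projector onto a closed affine subspace $C$, $\R_C:=2\Pro_C-\Id$ is its reflector, $\dist(x,C)$ is the distance from $x$ to $C$, and $\operatorname{par}C:=C-C$. A Euclidean space is a finite-dimensional real Hilbert space. The indicator function of an interval $C$ is $\one_C$. All results concern exact arithmetic.

\section{Auxiliary results}\label{s:aux}

\subsection{Isometries and dilations}

We call $((T_i)_{i\in\I},x_0)$ an \emph{instance}. It is \emph{normalized} if $\overline x=0$, which a translation always achieves. The $T_i$ then preserve inner products and are linear, $Z$ is a closed linear subspace, and $x_0\in Z^\perp$. For a linear isometry $T$ and $y\in\HH$,
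\begin{equation}\label{e:iso}
y-Ty\perp\Fix T\qquad\text{and}\qquad\innp{y-Ty,y}=\tfrac12\norm{y-Ty}^2 .
\end{equation}
If $T$ is surjective, then also
\begin{equation}\label{e:sym}
(\Id-T)^*(\Id-T)=(\Id-T)+(\Id-T^{-1}).
\end{equation}

\begin{fact}{\rm\cite[Theorem~3.3]{BOW}}\label{f:cc}
Let $\mathcal S$ be a nonempty finite set of isometries with a common fixed point $z$. Then $CC_{\mathcal S}x$ exists for every $x\in\HH$ and equals $\Pro_{\aff\mathcal S(x)}z$.
\end{fact}

\begin{fact}{\rm(Egerv\'ary \cite{Eg})}\label{f:dil}
Let $A$ be a linear operator with $\norm A\le1$ on a finite-dimensional real or complex Hilbert space $X$, and let $L\ge1$. Put $\Delta:=(\Id-A^*A)^{1/2}$ and $\Delta_*:=(\Id-AA^*)^{1/2}$. Then
\[
W(y,w_1,\dots,w_L):=(Ay+\Delta_*w_L,\ \Delta y-A^*w_L,\ w_1,\dots,w_{L-1})
\]
defines a surjective linear isometry of $X^{L+1}$.
\end{fact}

\subsection{Polynomial approximation}

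Let $\mathcal P_K$ be the set of complex polynomials $f$ of degree at most $K$ with $f(1)=1$.

\begin{fact}\label{f:poly}
Let $\Omega\subseteq\mathbb C\smallsetminus\{1\}$ be compact and convex, with more than one point. Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. Put $\gamma:=1/|\Phi(1)|$ and let $K\ge1$.
\begin{enumerate}
\item {\rm\cite{RS}} There is a finitely supported probability measure $\mu$ on $\Omega$ with $\min_{f\in\mathcal P_K}\int|f|^2d\mu=\min_{f\in\mathcal P_K}\max_\Omega|f|^2$.
\item {\rm(Bernstein--Walsh, see \cite{Ran})} Every $f\in\mathcal P_K$ satisfies $\max_\Omega|f|\ge\gamma^K$.
\item {\rm\cite{Beck,KP}} If $\Omega$ contains the numerical range of a matrix $A$, then $\min_{f\in\mathcal P_K}\norm{f(A)}\le2\gamma^K/(1-\gamma^K)$.
\end{enumerate}
\end{fact}
Item (iii) combines the estimates $\norm{F_K(A)}\le2$ and $|F_K(1)-\Phi(1)^K|\le1$ for the Faber polynomial $F_K$ of $\Omega$.

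\subsection{Methods and lower bounds}

We fix the number of steps $K\ge1$ and an integer $q\ge1$. None of our results depends on $q$.

\begin{definition}\label{d:method}
A \emph{deterministic method} on $\RR^n$ performs steps $k=0,\dots,K-1$. In step $k$ it evaluates each operator in $\mathcal T_k$ at up to $q$ points. These points are arbitrary functions of $x_0$ and of the values received in earlier steps. The method then outputs a point, whose distance to $\overline x$ is its \emph{error}. A \emph{randomized method} may also depend on a random seed; its rules are assumed measurable, and its error is averaged over the seed.

For a class $\mathcal C$ of instances, put
\[
\edet(\mathcal C):=\sup_n\ \inf_{\text{deterministic methods on }\RR^n}\ \sup_{\text{instances in }\mathcal C\text{ on }\RR^n}\ \text{error}.
\]
Define $\eran(\mathcal C)$ in the same way with randomized methods.
\end{definition}

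Thus a method may know the class, the schedule and $K$, and it need not stay in any span. For $p\in[1,\infty]$ we use the residual
\[
r_p(y):=\frac12\Big(\frac1m\sum_{i\in\I}\norm{y-T_iy}^p\Big)^{1/p},
\]
with the maximum when $p=\infty$. For reflectors, $r_p(y)$ is the power mean of the distances from $y$ to the subspaces.

\begin{definition}
Let $s\in\,]0,1]$, let $\nu\in\mathbb N$, and let $\varphi\colon[0,\infty[\,\to[0,\infty]$ be nondecreasing. Consider an instance that, after normalization, satisfies $\norm{x_0}\le1$.
\begin{enumerate}
\item It belongs to $\mathcal R_p(s,\nu)$ if $r_p(y)\ge s\norm y$ on a closed subspace of codimension at most $\nu$ in $Z^\perp$.
\item It belongs to $\mathcal Q_p(\varphi)$ if $\innp{x_0,y}\le\varphi(r_p(y))$ whenever $\norm y\le1$.
\end{enumerate}
We abbreviate $\mathcal R(s):=\mathcal R_2(s,0)$.
\end{definition}

For $\nu=0$, item (i) is linear regularity: $r_p\ge s\dist(\cdot,Z)$. Item (ii) is a source condition, which can hold without linear regularity. For example, $x_0\in\sum_i\operatorname{ran}(\Id-T_i)^*$ satisfies it with a linear $\varphi$.

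\begin{definition}\label{d:chain}
A \emph{chain} consists of a Euclidean space $Y$, a vector $\xi\in Y$, subspaces $\{0\}=Y_0\subseteq\dots\subseteq Y_K\subseteq Y$, and orthogonal operators $(W_i)_{i\in\I}$ on $Y$ without a nonzero common fixed vector, such that
\[
(\Id-W_i)(\xi+Y_k)\subseteq Y_{k+1}\qquad(k<K,\ i\in I_k),
\]
and the same holds for $W_i^{-1}$ if $i\in I_k\cap\J$. The \emph{value} of the chain is $\dist(\xi,Y_K)$.
\end{definition}

The next lemma adapts two standard devices: the resisting oracle \cite{Nem} and random rotations \cite{WS,Chewi}. An instance is a \emph{copy} of another if a surjective isometry carries one to the other.

\begin{lemma}\label{l:hide}
Consider a chain with value $v$, and put $Q:=2mqK+1$.
\begin{enumerate}
\item If $n\ge\dim Y+Q$, then every deterministic method on $\RR^n$ has error at least $v$ on some copy of $\big((W_i\oplus(-\Id))_{i\in\I},(\xi,0)\big)$.
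\item Let $\ell>2Q$ and let $e\in\RR^\ell$ be a unit vector. Every randomized method on $Y\otimes\RR^\ell$ has error at least $(1-Q\dim Y/\ell)v$ on some copy of $\big((W_i\otimes\Id)_{i\in\I},\xi\otimes e\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts $x_0=0$. The method produces at most $Q$ points, including its output.

(i): For a linear isometry $\Psi\colon Y\to\RR^n$, define $T_i$ and its inverse by
\[
T_i^{\pm1}x:=x-\Psi(\Id-W_i^{\pm1})(\xi+\Psi^*x)-2(x-\Psi\Psi^*x).
\]
This is a copy of the required instance, with $\overline x=-\Psi\xi$. We construct $\Psi$ while the method runs. Suppose $\Psi$ is defined on $Y_k$ and the points of step $k$ have been chosen. Extend $\Psi$ to $Y_{k+1}$ so that $\Psi(Y_{k+1}\ominus Y_k)$ is orthogonal to all points chosen so far. After the output is chosen, extend $\Psi$ to $Y$ by the same rule. The bound on $n$ leaves room for this.

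A point $x$ of step $k$ satisfies $\Psi^*x\in Y_k$. By the chain property, the values returned in step $k$ depend only on $\Psi|_{Y_{k+1}}$, so the construction is consistent. The output $x$ satisfies $\Psi^*x\in Y_K$. Hence $\norm{x-\overline x}\ge\norm{\Psi^*x+\xi}\ge v$.

(ii): Let $O$ be a Haar distributed orthogonal operator on $Y\otimes\RR^\ell$, and set
\[
T_i^{\pm1}x:=x-O\big((\Id-W_i^{\pm1})\otimes\Id\big)(\xi\otimes e+O^{-1}x).
\]
Then $\overline x=-O(\xi\otimes e)$. Fix the seed. Each evaluation requires one value of $O^{-1}$ and then one value of $O$. Within a step we compute all values of $O^{-1}$ first. At the end we compute $O^{-1}$ at the output.

At any moment, the values computed so far determine $O$ on a subspace $E$. By invariance of Haar measure, $O\colon E^\perp\to(OE)^\perp$ is conditionally uniform. The next value $O^{-1}x$ can therefore be generated as
\[
O^{-1}\Pro_{OE}x+\norm{x-\Pro_{OE}x}\,\frac{\Pro_{E^\perp}g}{\norm{\Pro_{E^\perp}g}}\in E+\RR g,
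\]
where $g$ is the next of $Q$ independent standard Gaussian vectors. Let $F\subseteq\RR^\ell$ be the smallest subspace such that $Y\otimes F$ contains these $Q$ vectors. Its law is rotation invariant and $\dim F\le Q\dim Y$. Thus $\mathbb E\norm{\Pro_Fe}^2\le Q\dim Y/\ell$.

The space $Y\otimes F$ is invariant under every $W_i^{\pm1}\otimes\Id$. By the chain property and induction, $E\subseteq Y_k\otimes e+Y\otimes F$ until the values of $O$ in step $k$ are computed. Hence the output $x$ satisfies $O^{-1}x\in Y_K\otimes e+Y\otimes F$. Applying $\Id\otimes\Pro_{F^\perp}$ gives
\[
\norm{x-\overline x}=\norm{O^{-1}x+\xi\otimes e}\ge v\norm{\Pro_{F^\perp}e}\ge v\big(1-\norm{\Pro_Fe}^2\big).
\]
Average over $O$ and the seed, and choose $O$ for which the error is at least this average.
\end{proof}

\section{The cumulative circumcenter method}\label{s:cum}

\begin{definition}
For $k\in\mathbb N$, let $x_{k+1}$ be the projection of $x_0$ onto the intersection of the sets
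\[
B_{j,T}:=\{y\in\HH\mid\norm{y-x_j}=\norm{y-Tx_j}\}\qquad(j\le k,\ T\in\mathcal T_j).
\]
We write $\ecc(\mathcal C)$ for the supremum of $\norm{x_K-\overline x}$ over all instances in $\mathcal C$, in all Hilbert spaces.
\end{definition}

Each $B_{j,T}$ contains $Z$, and the projection is found by solving a Gram system. This is a deterministic method, so
\begin{equation}\label{e:trivial}
\eran(\mathcal C)\le\edet(\mathcal C)\le\ecc(\mathcal C).
\end{equation}
For a normalized instance, $B_{j,T}=\{x_j-Tx_j\}^\perp$. Therefore
\[
x_k=\Pro_{N_k^\perp}x_0,\qquad\text{where }N_k:=\spn\{x_j-Tx_j\mid j<k,\ T\in\mathcal T_j\}.
\]
The first item below explains the name of the method.

\begin{proposition}\label{p:basic}
For a normalized instance, the following hold.
\begin{enumerate}
\item $x_k=CC_{\mathcal S_k}x_0$ for a set $\mathcal S_k$ of isometries that fix $Z$ pointwise. One isometry is added per evaluation at most, starting from $\mathcal S_0=\{\Id\}$.
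\item $x_k\in Z^\perp$, and $\innp{x_j,x_k}=\norm{x_k}^2$ for $j\le k$.
\item If $T\in\mathcal T_j$ and $k>j$, then $\innp{x_j-Tx_j,x_k}=0$ and $\norm{x_j-Tx_j}\le2\norm{x_j-x_{j+1}}$.
\item If every $i\in\I$ belongs to infinitely many $I_k$, then $x_k\to\overline x$ in norm.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Suppose $\aff\mathcal S_k(x_0)=x_0+N_k$, a set that contains $x_k$. Let $T\in\mathcal T_k$ with $Tx_k\ne x_k$. Since $x_k\notin B_{k,T}$, some $F\in\mathcal S_k$ has $Fx_0\notin B_{k,T}$. Adding $\R_{B_{k,T}}F$ enlarges the affine hull by the direction $x_k-Tx_k$. Doing so for each such $T$ yields $\aff\mathcal S_{k+1}(x_0)=x_0+N_{k+1}$. Now apply Fact~\ref{f:cc} with $z=0$.

(ii): The spaces $N_k$ increase, and they lie in $Z^\perp$ by \eqref{e:iso}.

(iii): We have $x_j-Tx_j\in N_k\perp x_k$. Moreover, $x_{j+1}$ is equidistant from $x_j$ and $Tx_j$.

(iv): By (ii), $\norm{x_j-x_k}^2=\norm{x_j}^2-\norm{x_k}^2$ for $j\le k$. So $(x_k)$ converges to a point of $Z^\perp$. By (iii), that point lies in $Z$.
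\end{proof}

\section{Optimality for arbitrary schedules}\label{s:opt}

\subsection{The iterates as step functions}

Fix a normalized instance with $x_K\ne0$. Put
\[
X:=\spn\{x_0,\dots,x_K\},\qquad e_k:=\norm{x_k}^2,\qquad D_k:=\spn\{x_j-x_{j+1}\mid j<k\}.
\]
By Proposition~\ref{p:basic}(ii), the assignment $x_k\mapsto\one_{]0,e_k[}$ extends to a linear isometry from $X$ into $L^2(0,e_0)$. We identify $X$ with its image. It consists of the functions that are constant on $]0,e_K[$ and on each \emph{cell} $]e_{k+1},e_k[$, $k<K$. Cell $k$ has length $\delta_k:=\norm{x_k-x_{k+1}}^2$ and may be empty. Also,
\begin{equation}\label{e:D}
D_k=\{y\in X\mid y=0\text{ on }]0,e_k[\}=X\ominus\spn\{x_k,\dots,x_K\},\qquad\dist(x_0,D_K)=\norm{x_K}.
\end{equation}
Let $t_k:=(e_k+e_{k+1})/2$. Let $\widetilde X\supseteq X$ be the space of functions that are constant on $]0,e_K[$ and on both halves of every cell.

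Now fix $i\in\I$. Write $T:=T_i$ and $\Theta:=\{k<K\mid i\in I_k\}$. We use two orthogonal projectors:
\[
E\colon\widetilde X\to\spn\{\one_{]0,t_k[}\mid k\in\Theta\},\qquad \Pi\colon X\to\spn\{x_k\mid k\in\Theta\}.
\]
For $k\in\Theta$, the range of $E$ contains $\one_{]0,t_k[}$. It is also the orthogonal sum of its parts supported to the left and to the right of $t_k$. The same is true of $\Pi$ at the point $e_k$. Consequently, for $k\in\Theta$,
\begin{align}
u\in\widetilde X\text{ is constant on }]0,t_k[\quad&\Longrightarrow\quad u-Eu=0\text{ on }]0,t_k[,\label{e:E}\\
y\in X\text{ is constant on }]0,e_k[\quad&\Longrightarrow\quad \Pi y\in\spn\{x_j\mid j\in\Theta,\ j\le k\}.\label{e:Pi}
\end{align}

Cutting the cells at their midpoints allows one quantity to control both an approximation error and the coefficients of the approximation.

\begin{lemma}\label{l:mid}
Let $y\in X$ and $b:=\norm{y-Ey}$. There is $y'=\sum_{k\in\Theta}c_kx_k$ such that
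\[
\norm{y-y'}\le\sqrt2\,b\qquad\text{and}\qquad\sum_{k\in\Theta}c_k^2\delta_k\le4b^2 .
\]
In particular, $\norm{y-\Pi y}\le\sqrt2\,b$.
\end{lemma}

\begin{proof}
Write $Ey=\sum_{k\in\Theta}c_k\one_{]0,t_k[}$, and define $y'$ with the same coefficients. Then $y'=Ey+\sum_{k\in\Theta}c_k\one_{]t_k,e_k[}$, so $y'=Ey$ outside the cells indexed by $\Theta$.

Consider a nonempty cell $k\in\Theta$. The function $y-Ey$ has some value $\alpha$ on its right half and the value $\alpha':=\alpha-c_k$ on its left half. The function $y-y'$ equals $\alpha'$ on the whole cell. The cell thus contributes $\delta_k(\alpha^2+\alpha'^2)/2$ to $b^2$ and $\delta_k\alpha'^2$ to $\norm{y-y'}^2$. Finally, $c_k^2\le2(\alpha^2+\alpha'^2)$. Summing over the cells proves both inequalities.
\end{proof}

\subsection{A hard instance built from the run}

The cumulative method evaluates $T$ only at the points $x_k$, and a competitor might learn more elsewhere. We replace $T$ by an operator for which this is impossible.

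\begin{lemma}\label{l:one}
There are a Euclidean space $G$, subspaces $\{0\}=G_0\subseteq\dots\subseteq G_K\subseteq G$, and an orthogonal operator $W$ on $X\oplus G$ with the following properties.
\begin{enumerate}
\item $\norm{y-Ty}\le7\norm{y-Wy}$ for every $y\in X$.
\item $(\Id-W)(x_0+D_k+G_k)\subseteq D_{k+1}+G_{k+1}$ for every $k\in\Theta$.
\item If $i\in\J$, then $W$ is a reflector.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in X$ we write $b:=\norm{y-Ey}$.

\emph{Case 1: $i\in\J$.} Let $G:=\widetilde X\ominus X$, and let $G_k$ consist of the functions in $G$ that vanish on $]0,e_k[$. Put $W:=2E-\Id$. Then (iii) holds. The space $D_k+G_k$ consists of all functions in $\widetilde X$ that vanish on $]0,e_k[$. Since $e_{k+1}\le t_k\le e_k$, (ii) follows from \eqref{e:E}.

For $j<k$ in $\Theta$, \eqref{e:sym} and Proposition~\ref{p:basic}(iii) give
\[
\innp{x_j-Tx_j,\,x_k-Tx_k}=\innp{x_j-Tx_j,x_k}+\innp{x_j-T^{-1}x_j,x_k}=0 .
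\]
Hence the vector $y'$ from Lemma~\ref{l:mid} satisfies
\[
\norm{y'-Ty'}^2=\sum_{k\in\Theta}c_k^2\norm{x_k-Tx_k}^2\le4\sum_{k\in\Theta}c_k^2\delta_k\le16b^2 .
\]
So $\norm{y-Ty}\le4b+2\sqrt2\,b=(2+\sqrt2)\norm{y-Wy}$, which proves (i).

\emph{Case 2: $i\notin\J$.} Define $M\colon X\to X$ by
\[
My:=\Pro_X(\Id-T)\Pi y+3\Pro_X(y-Ey),
\]
where the first projection is taken in $\HH$ and the second in $\widetilde X$. Put $a:=\norm{(\Id-T)\Pi y}$. By \eqref{e:iso} and Lemma~\ref{l:mid},
\[
\innp{My,y}=\tfrac12a^2+\innp{(\Id-T)\Pi y,\,y-\Pi y}+3b^2\ge\tfrac12a^2-\sqrt2\,ab+3b^2\ge\tfrac14a^2+b^2 .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{e:M}
\norm{My}^2\le(a+3b)^2\le13\innp{My,y},\qquad
\norm{y-Ty}^2\le(a+2\sqrt2\,b)^2\le12\innp{My,y}.
\end{equation}
By the first inequality, $A:=\Id-\frac2{13}M$ has norm at most $1$. Let $W$ be its dilation from Fact~\ref{f:dil} with $L=K$. Put $G:=X^K$ and $G_k:=\{w\in G\mid w_l=0\text{ for }l>k\}$. For $y\in X$, \eqref{e:iso} gives
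\[
\norm{y-Wy}^2=2\innp{y-Ay,y}=\tfrac4{13}\innp{My,y}.
\]
With \eqref{e:M}, we obtain $\norm{y-Ty}^2\le39\norm{y-Wy}^2$. This proves (i).

Let $k\in\Theta$, $y\in x_0+D_k$ and $w\in G_k$. Then $y$ is constant on $]0,e_k[$. By \eqref{e:Pi} and Proposition~\ref{p:basic}(iii), $(\Id-T)\Pi y$ is orthogonal to $x_{k+1},\dots,x_K$. By \eqref{e:E}, so is $y-Ey$. Thus $My\in D_{k+1}$ by \eqref{e:D}. Because $k<K$, we have $w_K=0$. The $X$-component of $(\Id-W)(y,w)$ is therefore $\frac2{13}My$, and its $G$-component lies in $G_{k+1}$. This proves (ii).
\end{proof}

\begin{theorem}\label{t:hard}
Consider a normalized instance and any schedule, and suppose $x_K\ne0$. There is a chain with $Y\supseteq X$, $\xi=x_0$ and value $\norm{x_K}$, in which $W_i$ is a reflector for every $i\in\J$, such that the following holds. For $u\in Y$, put $y:=\Pro_Xu$ and $\rho_i:=\norm{u-W_iu}$. Then, for all distinct $i,j\in\I$,
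\begin{equation}\label{e:dom}
\norm{y-T_iy}\le7(\rho_i+\rho_j)\qquad\text{and}\qquad\norm{u-y}\le\tfrac12(\rho_i+\rho_j).
\end{equation}
These inequalities remain true when $Y$ is enlarged by an orthogonal summand on which every $W_i$ is $-\Id$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:one} to each $i\in\I$, and denote the results by $G^i$, $G^i_k$ and $W^i$. Let $G^0$ be the optional extra summand. Put
\[
Y:=X\oplus G^0\oplus G^1\oplus\dots\oplus G^m,\qquad Y_k:=D_k\oplus G^1_k\oplus\dots\oplus G^m_k .
\]
Let $W_i$ act as $W^i$ on $X\oplus G^i$ and as $-\Id$ on the other summands. For $i\in\J$ it is a reflector, so $W_i^{-1}=W_i$. The inclusions in Definition~\ref{d:chain} follow from Lemma~\ref{l:one}(ii). By \eqref{e:D}, $\dist(x_0,Y_K)=\norm{x_K}$.

Write $u=y+\sum_{l=0}^mw^l$ with $w^l\in G^l$. Then
\[
\rho_i^2=\norm{(\Id-W^i)(y+w^i)}^2+4\sum_{l\ne i}\norm{w^l}^2 .
\]
For $j\ne i$, this gives $2\norm{w^i}\le\rho_j$ and $4\norm{u-y}^2\le\rho_i^2+\rho_j^2$. Furthermore,
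\[
\norm{y-T_iy}\le7\norm{y-W^iy}\le7\big(\rho_i+2\norm{w^i}\big)\le7(\rho_i+\rho_j).
\]
This proves \eqref{e:dom}. Finally, if all $\rho_i$ vanish, then \eqref{e:dom} gives $u=y\in Z\cap X=\{0\}$. So the $W_i$ have no nonzero common fixed vector.
\end{proof}

\subsection{Minimax optimality}

We can now prove our main result. Together with \eqref{e:trivial}, it places the worst-case error of the cumulative method between two minimax errors.

\begin{theorem}\label{t:opt}
Let $m\ge2$, $\J\subseteq\I$, the schedule and $K\ge1$ be arbitrary. Let $p\in[1,\infty]$, $s\in\,]0,1]$ and $\nu\in\mathbb N$, and let $\varphi$ be nondecreasing. Then:
\begin{enumerate}
\item $\ecc\big(\mathcal R_p(s,\nu)\big)\le\edet\big(\mathcal R_p(s/15,\nu)\big)$.
\item $\ecc\big(\mathcal Q_p(\varphi)\big)\le\edet\big(\mathcal Q_p(\varphi(14\,\cdot))\big)$.
\item If $p=2$ and $\nu=0$, then (i) and (ii) hold with $\eran$ in place of $\edet$.
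\end{enumerate}
All assertions remain true if the classes are restricted to instances in which $T_i$ is a reflector for every $i\in\J$. In particular, they hold for best approximation from an intersection of closed affine subspaces.
\end{theorem}

\begin{proof}
Take a normalized instance in the class on the left. We may assume $x_K\neq0$. Consider the chain of Theorem~\ref{t:hard}, enlarged by any summand on which the operators are $-\Id$. Let $\widehat r_p$ be the residual of $(W_i)_{i\in\I}$. In \eqref{e:dom}, take for $j$ the cyclic successor of $i$. Minkowski's inequality gives
\begin{equation}\label{e:dom2}
r_p(\Pro_Xu)\le14\,\widehat r_p(u)\qquad\text{and}\qquad\norm{u-\Pro_Xu}\le2\,\widehat r_p(u)\qquad(u\in Y).
\end{equation}

(i): Let $Z'\subseteq Z^\perp$ be a subspace of codimension at most $\nu$ on which $r_p\ge s\norm\cdot$. The vectors $u$ with $\Pro_Xu\in Z'$ form a subspace of codimension at most $\nu$ in $Y$. For them, \eqref{e:dom2} yields
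\[
\norm u^2\le\Big(\frac{196}{s^2}+4\Big)\widehat r_p(u)^2\le\Big(\frac{15}s\Big)^2\widehat r_p(u)^2 .
\]
Thus the new instance belongs to $\mathcal R_p(s/15,\nu)$, and so do its copies. Lemma~\ref{l:hide}(i) shows that $\edet(\mathcal R_p(s/15,\nu))\ge\norm{x_K}$. Take the supremum over the original instances.

(ii): If $\norm u\le1$, then
\[
\innp{\xi,u}=\innp{x_0,\Pro_Xu}\le\varphi\big(r_p(\Pro_Xu)\big)\le\varphi\big(14\,\widehat r_p(u)\big).
\]
Conclude as in (i).

(iii): Squared norms and squared residuals $\widehat r_2^{\,2}$ add over orthogonal copies of $Y$. Hence passing to $((W_i\otimes\Id)_{i\in\I},\xi\otimes e)$ preserves membership in $\mathcal R(s/15)$ and in $\mathcal Q_2(\varphi(14\,\cdot))$. Apply Lemma~\ref{l:hide}(ii) and let $\ell\to\infty$.

In all the instances used for these lower bounds, the operators with index in $\J$ are reflectors. This proves the last assertion.
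\end{proof}

\begin{remark}
Theorem~\ref{t:opt} transfers guarantees. Suppose an error bound on one of these classes has been proved for some deterministic method, which may be tuned to the class and to the schedule. Then the cumulative method satisfies the same bound with the adjusted constant, although it uses no information about the class or about future steps.
\end{remark}

\section{Exact rates for the parallel schedule}\label{s:exact}

In this section $I_k=\I$ for all $k$, and $s=\sin(\beta/2)$. By \eqref{e:iso}, the regularity condition defining $\mathcal R(s)$ reads
\begin{equation}\label{e:beta}
\innp{\overline Ty,y}\le\cos\beta\,\norm y^2\quad(y\in Z^\perp),\qquad\text{where }\overline T:=\frac1m\sum_{i\in\I}T_i .
\end{equation}

\begin{theorem}\label{t:exact}
Let $m\ge2$, $0<\beta\le\pi/3$ and $K\ge1$. Suppose that $\J=\I$ or $\J=\varnothing$. Then
\[
\ecc(\mathcal R(s))=\edet(\mathcal R(s))=\eran(\mathcal R(s)).
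\]
This common value $\varepsilon_K$ satisfies the following.
\begin{enumerate}
\item If $\J=\I$, then $\displaystyle\varepsilon_K=\frac{2\gamma^K}{1+\gamma^{2K}}$, where $\displaystyle\gamma=\frac{1-s}{1+s}$.
\item If $\J=\varnothing$, then $\gamma^K\le\varepsilon_K\le3\gamma^K$, where $\displaystyle\gamma=\cos\frac{\pi\beta}{\pi+\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call an operator $A$ on a Euclidean space \emph{admissible} if $\norm A\le1$ and $\innp{Ay,y}\le\cos\beta\norm y^2$ for all $y$. When $\J=\I$, we also require $A=A^*$. Put
\[
\Gamma:=\sup\Big\{\min_{f\in\mathcal P_K}\norm{f(A)\xi}\ \Big|\ A\text{ admissible},\ \norm\xi\le1\Big\}.
\]
The norm is taken in the complexification. Since $A$ and $\xi$ are real, a real polynomial attains the minimum.

\emph{Step 1: $\ecc\le\Gamma$.} Take a normalized instance in $\mathcal R(s)$, and define $X$ and $D_k$ as in Section~\ref{s:opt}. Let $A:=\Pro_X\overline T|_X$ if $\J=\varnothing$, and let $A$ be the symmetric part of this operator if $\J=\I$. It is admissible by \eqref{e:beta}. Proposition~\ref{p:basic}(iii) and \eqref{e:D} give $(\Id-A)x_j\in D_{j+1}$ for $j<K$. Hence $A(x_0+D_k)\subseteq x_0+D_{k+1}$ for $k<K$. It follows that $f(A)x_0\in x_0+D_K$ for every real $f\in\mathcal P_K$. Therefore $\norm{x_K}\le\norm{f(A)x_0}$.

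\emph{Step 2: $\Gamma\le\eran$.} Let $A$ be admissible on $X$, and let $\xi\in X$ with $\norm\xi\le1$. Choose $L\ge\max\{K,2\}$ with $L\equiv-1\pmod m$. Let $W$ be the dilation from Fact~\ref{f:dil} on $Y:=X_{\mathbb C}^{L+1}$, and regard $Y$ as a real space. With $\zeta:=e^{2\pi\mathrm i/m}$, put
\[
\Lambda:=\operatorname{diag}(1,\zeta,\dots,\zeta^L),\qquad W_j:=\Lambda^jW\Lambda^{-j}\quad(j\in\I).
\]
Averaging the $W_j$ retains exactly those blocks $(a,b)$ of $W$ for which $m$ divides $a-b$. These are the block $A$ at $(0,0)$ and, only when $m=2$, the block $-A^*$ at $(1,L)$. We have
\[
|\innp{A^*w_L,w_1}|\le\tfrac12\big(\norm{w_1}^2+\norm{w_L}^2\big)\qquad\text{and}\qquad\tfrac12\le\cos\beta .
\]
So $(W_j)_{j\in\I}$ satisfies \eqref{e:beta} on all of $Y$.

Let $\mathcal K_k:=\spn_{\mathbb C}\{\xi,A\xi,\dots,A^{k-1}\xi\}$, with $\mathcal K_0=\{0\}$. Identify $\xi$ with $(\xi,0,\dots,0)$, and define
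\[
Y_k:=\begin{cases}
(\Id-A)\mathcal K_k\times X_{\mathbb C}^k\times\{0\}^{L-k},&\text{if }\J=\varnothing;\\
(\Id-A)\mathcal K_k\times(\Delta\mathcal K_k)^L,&\text{if }\J=\I.
\end{cases}
\]
The operator $\Lambda$ fixes $\xi$ and preserves each $Y_k$. It therefore suffices to verify the chain inclusions for $W$, and also for $W^{-1}$ when $\J=\I$. If $\J=\varnothing$, they hold because $w_L=0$ on $\xi+Y_k$ for $k<K$. If $\J=\I$, then $\Delta_*=\Delta$ commutes with $A$, $\Delta^2=(\Id-A)(\Id+A)$, and
\[
W^{-1}(y,w_1,\dots,w_L)=(Ay+\Delta w_1,\ w_2,\dots,w_L,\ \Delta y-Aw_1).
\]
Thus, for $u\in\xi+Y_k$, the first component of $u-W^{\pm1}u$ lies in $(\Id-A)\mathcal K_{k+1}$, and the others lie in $\Delta\mathcal K_{k+1}$.

We have obtained a chain with value $\min_{f\in\mathcal P_K}\norm{f(A)\xi}$. Lemma~\ref{l:hide}(ii) gives $\Gamma\le\eran$. With Step 1 and \eqref{e:trivial}, all three errors equal $\Gamma$.

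\emph{Step 3: the value of $\Gamma$.} Put $\Omega:=[-1,\cos\beta]$ if $\J=\I$, and $\Omega:=\{z\in\mathbb C\mid|z|\le1,\ \operatorname{Re}z\le\cos\beta\}$ if $\J=\varnothing$. Let $\mu$ be as in Fact~\ref{f:poly}(i). Multiplication by $z$ on $L^2(\mu)$, regarded as a real space, is admissible. Taking $\xi=1$ gives
\[
\Gamma\ge\min_{f\in\mathcal P_K}\max_\Omega|f| .
\]
If $\J=\I$, the spectral theorem gives equality. The right side is then the reciprocal of the Chebyshev polynomial of degree $K$ evaluated at $(1+s^2)/(1-s^2)$. This proves (i).

If $\J=\varnothing$, then $\Omega$ contains the numerical range of every admissible $A$. With $\gamma=1/|\Phi(1)|$, Fact~\ref{f:poly}(ii) and (iii) give
\[
\gamma^K\le\Gamma\le\min\Big\{1,\frac{2\gamma^K}{1-\gamma^K}\Big\}\le3\gamma^K .
\]
It remains to compute $\gamma$. The map $z\mapsto-(z-e^{\mathrm i\beta})/(z-e^{-\mathrm i\beta})$ takes the exterior of $\Omega$ onto the sector $0<\arg w<\pi+\beta$. It sends $1$ to $e^{\mathrm i\beta}$ and $\infty$ to $e^{\mathrm i\pi}$. The power $\pi/(\pi+\beta)$ takes the sector onto the upper half-plane, and these two points to $e^{\mathrm i\psi}$ and $-e^{-\mathrm i\psi}$, where $\psi:=\pi\beta/(\pi+\beta)$. Their pseudohyperbolic distance is
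\[
\gamma=\frac{|e^{\mathrm i\psi}+e^{-\mathrm i\psi}|}{|e^{\mathrm i\psi}+e^{\mathrm i\psi}|}=\cos\psi .\qedhere
\]
\end{proof}

\begin{remark}
The value in (i) is the classical Chebyshev bound. As $\beta\to0$, the rates in (i) and (ii) behave like $1-\beta$ and $1-\beta^2/2$, respectively. Suppose $\mathcal S$ consists of compositions of at most $d$ of the $T_i$, without inverses, as is allowed in \cite{BOW}. Then $k$ iterations of $CC_{\mathcal S}$ form a method with $dk$ steps and $q=\operatorname{card}\mathcal S$. By (ii), their worst-case error on $\mathcal R(s)$ is at least $\cos^{dk}\frac{\pi\beta}{\pi+\beta}$, however $\mathcal S$ is chosen.
\end{remark}

\section{An optimal circumcentered reflection method without memory}\label{s:cg}

The sets $\mathcal S_k$ of Proposition~\ref{p:basic}(i) grow with $k$, whereas \cite{BOW} iterates one fixed mapping. We now show that a fixed mapping can attain the rate in Theorem~\ref{t:exact}(i). The set recommended by the experiments in \cite{BOW} consists of all subwords of a product of two reflectors. We use the analogous set for three.

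Let $U_1,U_2$ be closed affine subspaces of $\HH$ with $U_1\cap U_2\ne\varnothing$. Define three closed affine subspaces of $\HH\times\HH$ by
\[
\boxed{\;V_1:=\{(x,v)\mid x-v\in U_2\},\qquad V_2:=U_2\times\HH,\qquad V_3:=U_1\times(\operatorname{par}U_2)^\perp .\;}
\]
Their intersection is $(U_1\cap U_2)\times\{0\}$. Put
\[
\mathcal S:=\big\{\R_{V_3}^a\R_{V_2}^b\R_{V_1}^c\ \big|\ a,b,c\in\{0,1\}\big\}.
\]
In this section $(x_k)$ denotes the sequence defined in the next theorem. Its proof uses the classical description of a conjugate direction as the shortest vector in the affine hull of the preceding gradients \cite{HS,Wolfe}.

\begin{theorem}\label{t:cg}
Let $x_0\in U_1$, $\overline x:=\Pro_{U_1\cap U_2}x_0$ and $v_0:=x_0-\Pro_{U_2}x_0$. Define $(x_k,v_k):=CC_{\mathcal S}^k(x_0,v_0)$. Then the following hold.
\begin{enumerate}
\item $x_k$ is the point nearest to $\overline x$ in $\aff\{(\Pro_{U_1}\Pro_{U_2})^jx_0\mid0\le j\le k\}$. That is, $x_k$ is the $k$th iterate of the minimal error conjugate gradient method.
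\item $(x_k,v_k)\to(\overline x,0)$ in norm. If $\dim U_1<\infty$, then $x_k=\overline x$ for $k\ge\dim U_1$.
\item If the Friedrichs angle $\theta$ between $\operatorname{par}U_1$ and $\operatorname{par}U_2$ is positive, then for $k\ge1$,
\[
\norm{x_k-\overline x}\le\frac{2\gamma^k}{1+\gamma^{2k}}\norm{x_0-\overline x},\qquad\gamma:=\frac{1-\sin\theta}{1+\sin\theta}.
\]
\end{enumerate}
The first $k$ iterations require only $k$ evaluations of $\Pro_{U_2}$, at $x_0,\dots,x_{k-1}$.
\end{theorem}

\begin{proof}
Translate so that $\overline x=0$. Put $P:=\Pro_{U_1}$ and $A:=P(\Id-\Pro_{U_2})|_{U_1}$. The operator $A$ is self-adjoint with $0\le A\le\Id$.

We first compute $CC_{\mathcal S}$ at $(x,v)\in V_3$. With $g:=x-\Pro_{U_2}x$, we have
\[
\R_{V_1}(x,v)=(x-g+v,\,g),\qquad\R_{V_2}(x,v)=(x-2g,\,v),\qquad\R_{V_2}\R_{V_1}(x,v)=(x-g-v,\,g).
\]
All second components lie in $U_2^\perp$, so applying $\R_{V_3}$ needs no further evaluation of $\Pro_{U_2}$. The affine hull of these three points and $(x,v)$ is
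\[
(x,v)+\spn\{(g,0),(v,0),(0,g-v)\}.
\]
The set $\aff\mathcal S(x,v)$ is invariant under $\R_{V_3}$. Hence its point of least norm lies in $V_3$, and
\[
V_3\cap\aff\mathcal S(x,v)=\Pro_{V_3}\aff\mathcal S(x,v)=\big(x+\spn\{Pg,Pv\}\big)\times\aff\{v,g\}.
\]
By Fact~\ref{f:cc},
\begin{equation}\label{e:step}
CC_{\mathcal S}(x,v)=\big(\Pro_{x+\spn\{Pg,Pv\}}0,\ \Pro_{\aff\{v,g\}}0\big)\in V_3 .
\end{equation}

(i): Put $\mathcal K_k:=\spn\{Ax_0,\dots,A^kx_0\}$, $y_k:=\Pro_{x_0+\mathcal K_k}0$ and $g_k:=y_k-\Pro_{U_2}y_k$. The set $x_0+\mathcal K_k$ is the affine hull in (i), so we must show $x_k=y_k$. Since $y_k\perp\mathcal K_k$ and $Pg_j=Ay_j\in\mathcal K_{j+1}$,
\[
\innp{g_j,g_k}=\innp{Ay_j,y_k}=0\qquad(j<k).
\]
Suppose that $y_0,\dots,y_k$ are nonzero. They lie in $U_1\cap(U_1\cap U_2)^\perp$, so $g_0,\dots,g_k$ are nonzero. Set $u_{-1}:=g_0$ and
\[
u_k:=\Big(\sum_{j\le k}\norm{g_j}^{-2}\Big)^{-1}\sum_{j\le k}\norm{g_j}^{-2}g_j .
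\]
Then $\innp{u_k,g_j}=\norm{u_k}^2>0$ for $j\le k$. Thus $u_k$ is the shortest vector of $\aff\{g_0,\dots,g_k\}$. It belongs to $\aff\{u_{k-1},g_k\}$, so it is the shortest vector there too.

The increments $y_j-y_{j+1}$, $j\le k$, are pairwise orthogonal. They are nonzero because $\innp{Ay_j,y_j-y_{j+1}}=\norm{g_j}^2$. Those with $j<k$ therefore form a basis of $\mathcal K_k$. Moreover,
\[
Pu_k\in\mathcal K_{k+1}\qquad\text{and}\qquad\innp{Pu_k,y_j}=\innp{u_k,g_j}=\norm{u_k}^2\quad(j\le k).
\]
So $Pu_k$ is nonzero and orthogonal to $\mathcal K_k$, whence $\mathcal K_{k+1}=\mathcal K_k\oplus\RR Pu_k$. Consequently,
\[
y_{k+1}\in y_k+\RR Pu_k\subseteq y_k+\spn\{Pg_k,Pu_{k-1}\}\subseteq x_0+\mathcal K_{k+1}.
\]
Now \eqref{e:step} gives $CC_{\mathcal S}(y_k,u_{k-1})=(y_{k+1},u_k)$. By induction, $x_k=y_k$ until $y_k=0$. From then on, both sequences vanish.

(ii): By (i) and von Neumann's theorem on alternating projections, $\norm{x_k}\le\norm{(\Pro_{U_1}\Pro_{U_2})^kx_0}\to0$. By \eqref{e:step}, $\norm{v_{k+1}}\le\norm{g_k}\le\norm{x_k}$. There are at most $\dim U_1$ nonzero orthogonal increments, which gives finite termination.

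(iii): The spectrum of $A$ on $U_1\cap(U_1\cap U_2)^\perp$ lies in $[\sin^2\theta,1]$. Use (i) with the Chebyshev polynomial for this interval.
\end{proof}

\begin{corollary}\label{c:cg}
Suppose that $m\ge2$, $\J=\I$ and $0<\beta\le\pi/3$, and let the schedule be parallel. In $(\HH\times\HH)^m$, let $U_1$ be the diagonal $\{((x,x))_{i\in\I}\mid x\in\HH\}$, and let $U_2$ be the product of the graphs of $T_1,\dots,T_m$. Identify $U_1$ with $\HH$. Then $K$ iterations of the method in Theorem~\ref{t:cg} form a method in the sense of Definition~\ref{d:method}. Its worst-case error on $\mathcal R(\sin(\beta/2))$ is exactly the minimax error over all randomized methods.
\end{corollary}

\begin{proof}
The intersection $U_1\cap U_2$ corresponds to $Z$, and
\[
\R_{U_2}\big((a_i,b_i)\big)_{i\in\I}=\big((T_i^{-1}b_i,\,T_ia_i)\big)_{i\in\I}.
\]
So one evaluation of $\Pro_{U_2}$ is one step of the parallel schedule. After normalization, the operator $A$ in the preceding proof is $\frac12\Id-\frac14(\overline T+\overline T^*)$. By \eqref{e:beta}, its spectrum on $Z^\perp$ lies in $[\sin^2(\beta/2),1]$. As in Theorem~\ref{t:cg}(iii), the error is at most the value in Theorem~\ref{t:exact}(i). By that theorem, the worst-case error cannot be smaller.
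\end{proof}

\section{Concluding remarks}

For every schedule fixed in advance, circumcentering all available information is minimax optimal up to an absolute factor in the regularity constant. For the parallel schedule and $\beta\le\pi/3$, it is exactly optimal when all inverses, or none, are available. In the first case, a memoryless circumcentered reflection method in a product space is exactly optimal as well.

Several questions remain. The cumulative method stores one vector per evaluation, and we do not know whether bounded storage suffices for Theorem~\ref{t:opt}. We have not tried to optimize the factor $15$. The hard instances depend on the schedule, so they say nothing about random schedules drawn after the instance is chosen. Schedules that evaluate $T_i$ and $T_i^{-1}$ at different times are also not covered. Finally, the starting point in Theorem~\ref{t:cg} matters: if $v_0=0$, then \eqref{e:step} reduces to alternating projections with line search. Is there a fixed circumcenter mapping that attains an accelerated rate from every starting point of a product space?

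\end{document}
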